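# Choosing Probes in Advance for Transductive Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce the *probe library problem*: given probes $\mathcal X\subset\mathbb R^d$, a set $\mathcal Z\subset\mathbb R^d$ of $m$ items, and a budget $k$, keep $k$ probes so that, whatever the unknown parameter, the best item can be identified almost as quickly as with all of $\mathcal X$. We determine the worst-case factor by which the instance-optimal sample complexity must grow. With $r=\min\{d,m-1\}$, it is $\min\{r,\sqrt r+dm/k\}$ up to logarithmic factors, however large $\mathcal X$ is. When $m$ and $k$ are fixed powers of $d$, our bounds match up to constants except at one critical exponent. In particular, an efficiently computable library of polynomial size loses only $O(\sqrt d)$, whereas existing coresets of that size, which ignore the items, lose a factor of order $d$. Going below $\sqrt d$ is expensive: for a wide range of larger budgets the loss is $\Theta(\sqrt{d\log m/\log k})$.

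## 1 Introduction

In drug screening or preference elicitation, a measurement has two costs. The probe must be prepared, by synthesizing a compound or writing and validating a question, and then each use of it consumes a sample. Preparation often has to finish before the first sample is drawn, and the same prepared probes must then serve every patient or user.

The transductive linear bandit of Fiez, Jain, Jamieson and Ratliff [1] models the second cost. A learner selects probes $x\in\mathcal X$, observes $x^\top\theta^*$ plus noise, and seeks $z_*=\arg\max_{z\in\mathcal Z}z^\top\theta^*$. Because this model separates probes from items, it also lets us ask about the first cost: *how many probes must be prepared, and which ones?* There are three natural levels of commitment.

1. **Nothing is fixed.** The learner may use any probe at any time. The algorithm RAGE of [1] is then instance optimal up to logarithmic factors.
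2. **The allocation is fixed.** Both the probes and their sampling proportions are chosen beforehand. This can cost a factor of order $d$ [1, Proposition 1].
3. **Only the probes are fixed.** A small *library* $\mathcal K\subset\mathcal X$ is chosen beforehand, and the learner samples from it adaptively.

We study the third level. For libraries of sufficiently large polynomial size, its price is the square root of the price of the second.

### 1.1 Contributions

1. In Section 2 we define the loss of a library and give lower bounds on it (Theorem 1).
2. In Section 3 we construct libraries that match these bounds (Theorems 2 and 3, Corollary 4). The main step shows that a library which serves every *pair* of items well serves every *parameter* within a factor of order $\sqrt r$.
3. In Section 4 we compare with earlier coresets, and in Section 5 we describe the instances responsible for the two terms in the tradeoff.

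### 1.2 Notation

The sets $\mathcal X,\mathcal Z$ are finite, $\mathcal X$ spans $\mathbb R^d$, $m=|\mathcal Z|\ge2$, and $r=\min\{d,m-1\}$. The letters $c,C$ denote positive absolute constants.

A *design* is a vector $w\in\mathbb R_{\ge0}^{\mathcal X}$. It has *cost* $\|w\|_1$ and matrix $A(w)=\sum_xw_xxx^\top$. A matrix $A$, or a design with that matrix, *covers* a set $\mathcal Y$ if $yy^\top\preceq A$ for all $y\in\mathcal Y$. For $A\succ0$ this says that $\|y\|^2_{A^{-1}}:=y^\top A^{-1}y\le1$.

For $\mathcal K\subset\mathcal X$, let $\rho_{\mathcal K}(\mathcal Y)$ be the least cost of a design supported on $\mathcal K$ that covers $\mathcal Y$. Thus $\rho_{\mathcal X}$ is the quantity $\rho$ of [1]. Let
$$\|y\|_{\mathcal K}=\min\Big\{\|u\|_1:\ y=\sum_{x\in\mathcal K}u_xx\Big\}.$$
Empty minima are infinite. A *set of scaled differences* is a finite nonempty set of nonzero multiples of vectors $z-z'$ with $z\neq z'\in\mathcal Z$.

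## 2 The Probe Library Problem

For $\theta$ with a unique best item $z_*$, put
$$\mathcal Y_\theta=\Big\{\frac{z_*-z}{(z_*-z)^\top\theta}:z\in\mathcal Z\setminus\{z_*\}\Big\},\qquad \psi_{\mathcal K}(\theta)=\rho_{\mathcal K}(\mathcal Y_\theta).$$
This is the complexity $\psi^*$ of [1] for the probe set $\mathcal K$. Under standard Gaussian noise, an algorithm that uses only $\mathcal K$ and is always correct with probability $1-\delta$ needs $\psi_{\mathcal K}(\theta)\log(1/2.4\delta)$ samples in expectation. RAGE attains this up to logarithmic factors and a rounding term [1, Theorems 1 and 2].

**Definition 1.** The *loss* of a library $\mathcal K\subset\mathcal X$ is
$$\alpha(\mathcal K)=\sup_\theta\frac{\psi_{\mathcal K}(\theta)}{\psi_{\mathcal X}(\theta)}\ \ge1.$$
We write $\alpha^*=\alpha^*(d,m,k)$ for the supremum of $\min_{|\mathcal K|\le k}\alpha(\mathcal K)$ over all instances in $\mathbb R^d$ with at most $m$ items.

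With fewer than $d$ probes the loss can be infinite. We assume $k\ge8d$ throughout and set
$$F=\min\Big\{r,\ \sqrt r+\frac{dm}{k}\Big\}.$$

### 2.1 Optimal libraries

We begin with what no library can do.

**Theorem 1.**

(a) $\alpha^*\ge cF/\log k$. If $k\le r^a$, then also $\alpha^*\ge cF/a^2$.

(b) With $t=\big\lceil \log k/\log\big(e(m-1)/r\big)\big\rceil$,
$$\alpha^*\ge c\min\Big\{\sqrt{r/t},\ \frac r{\log k}\Big\}.$$

The proof is in Appendix C.

**Libraries that know $\theta^*$.** Rounding the optimal design (Section 2.3) gives $4d$ probes that lose at most a factor 4 at one given parameter. The difficulty lies in serving all parameters at once.

**Libraries that ignore the items.** A rounded G-optimal design loses $O(d)$ for every $\mathcal Z$. The second example of Section 5 shows that polynomially many further probes do not improve this order unless they depend on $\mathcal Z$.

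**Libraries that use the items.** There are fewer than $m^2$ differences between items, so one can stock good probes for each of them. However, one probe may be informative about many differences simultaneously, and there are exponentially many sets of differences that $\theta^*$ might make relevant. We must bound the cost of giving up such probes.

### 2.2 Review of Optimal Design

Elfving's theorem [2] states that
$$\rho_{\mathcal K}(\{y\})=\|y\|_{\mathcal K}^2. \tag{1}$$
In particular, $g(\mathcal Y):=\max_{y\in\mathcal Y}\|y\|_{\mathcal X}^2$ is at most $\rho_{\mathcal X}(\mathcal Y)$.

The Kiefer–Wolfowitz theorem [3] states that any finite set spanning an $n$-dimensional space carries a distribution $\pi$, its G-optimal design, with $\|x\|^2_{A(\pi)^{-1}}\le n$ for every $x$ in the set.

### 2.3 Rounding Procedures

We need designs with small support. Allen-Zhu et al. [4] show that linear size suffices. We use the constants that follow from Lau, Wang and Zhou [5, Theorem 1.1 and (3.1)].

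> **(R)** For every distribution $\lambda$ on finitely many vectors spanning an $n$-dimensional space, there is a distribution $\lambda'$ on at most $4n$ of them with $A(\lambda')\succeq A(\lambda)/4$.

All our libraries contain the following base, constructed in Appendix E.

**Lemma 1.** There is a design of cost 8, supported on a set $\mathcal K_0$ of at most $4d$ probes, whose matrix $H$ is invertible and has two properties.

(i) $\|x\|^2_{H^{-1}}\le d$ for all $x\in\mathcal X$.

(ii) Every set $\mathcal Y$ of scaled differences is covered by some $B\succeq0$ with $\operatorname{tr}(H^{-1}B)\le r\rho_{\mathcal X}(\mathcal Y)$.

Applying (ii) to a single scaled difference $y$ gives
$$\|y\|^2_{H^{-1}}\le r\|y\|_{\mathcal X}^2,\qquad\text{and hence}\qquad\alpha(\mathcal K_0)\le8r. \tag{2}$$

## 3 Library Design for Transductive Linear Bandits

Algorithm 1 views the items as a metric space under $\|z-z'\|_{\mathcal X}$. By (1), this distance measures how hard two items are to compare.

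A *$\sigma$-spanner* of a metric space is a graph in which any two points are joined by a path of length at most $\sigma$ times their distance. For each integer $j\ge1$, the greedy algorithm of Althöfer et al. [6] finds a $(2j-1)$-spanner with at most $2m^{1+1/j}$ edges. We stock $q$ probes for each edge. They reproduce the edge only approximately, and the base absorbs the error.

> **Algorithm 1: STOCK$(\mathcal X,\mathcal Z,j,q)$**
>
> **Input:** probes $\mathcal X$, items $\mathcal Z$, integers $j,q\ge1$.
>
> 1. Compute $\mathcal K_0$ and $H$ from Lemma 1, and set $\mathcal K\leftarrow\mathcal K_0$.
> 2. Compute a greedy $(2j-1)$-spanner of $(\mathcal Z,\|\cdot\|_{\mathcal X})$.
> 3. For each edge $\{z,z'\}$, put $y=z-z'$ and find $\xi_1,\dots,\xi_q\in\mathcal X\cup-\mathcal X$ with
> $$\Big\|\frac{y}{\|y\|_{\mathcal X}}-\frac1q\sum_{i}\xi_i\Big\|_{H^{-1}}^2\le\frac dq.$$
> Add the corresponding probes to $\mathcal K$.
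>
> **Output:** $\mathcal K$.

The algorithm consists of two convex design problems, one linear program per pair of items, and polynomial-time rounding and greedy steps.

**Theorem 2.** Let $\sigma=2j-1$. Algorithm 1 returns at most $4d+2qm^{1+1/j}$ probes, and
$$\alpha(\mathcal K)\le152\Big(\frac{\sigma^2d}{q}+\sigma\sqrt r\Big).$$

The proof, in Appendix A, rests on a passage from single differences to arbitrary sets of them.

**Lemma 2.** Let $\mathcal K\supset\mathcal K_0$. Suppose that every difference $y=z-z'$ has an approximation $\tilde y$ with
$$\|\tilde y\|_{\mathcal K}\le\sigma\|y\|_{\mathcal X},\qquad\|y-\tilde y\|^2_{H^{-1}}\le\eta\|y\|^2_{\mathcal X}.$$
Then every set $\mathcal Y$ of scaled differences satisfies
$$\rho_{\mathcal K}(\mathcal Y)\le152\Big(\eta\,g(\mathcal Y)+\sigma\sqrt{r\,g(\mathcal Y)\,\rho_{\mathcal X}(\mathcal Y)}\Big).$$

Two further constructions sharpen Theorem 2, although we claim no running time for them. The first replaces paths by electrical flows and removes the logarithms from the term $dm/k$. The second stocks probes for groups of differences and goes below $\sqrt r$.

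**Theorem 3.**

(a) If $k\ge Cm\log^2m$, some library of at most $k$ probes has loss at most $C\big(dm/k+\sqrt r\log^2m\big)$.

(b) For every integer $t\ge1$, some library of at most $8dm^{12t}$ probes has loss at most $C\big(\sqrt{r/t}+\log m\big)$.

The proof is in Appendix B.

### 3.1 Interpreting the loss

Combining the upper and lower bounds (Appendix D) answers our question.

**Corollary 4.**

(i) For all $d$, $m$ and $k\ge8d$, we have $cF/\log k\le\alpha^*\le CF\log^2m$.

(ii) Fix $a\ge1$ and $b>1$, and let $m=\lceil d^a\rceil$ and $k=\lceil d^b\rceil$. As $d\to\infty$, with constants depending only on $a$ and $b$,
$$\alpha^*=\begin{cases}\Theta(d)&\text{if }b\le a,\\ \Theta(dm/k)&\text{if }a<b<a+\tfrac12,\\ \Theta(\sqrt d)&\text{if }b>a+\tfrac12.\end{cases}$$

(iii) If $d\ge2$, $m\ge d^2$, $k\ge m^2$ and $\log m\cdot\log k\le d$, then, with absolute constants,
$$\alpha^*=\Theta\Big(\sqrt{\frac{d\log m}{\log k}}\Big).$$

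So in the worst case, a larger library brings no improvement until there is about one probe per item. The loss then falls in inverse proportion to the budget, until there are about $\sqrt d$ probes per item. After that it stalls: by Theorem 1(b), guaranteeing loss $\alpha$ requires $\exp(cr/\alpha^2)$ probes.

The square root also has an instance-dependent reading. In the notation of [1], $g(\mathcal Y)=\gamma_{\mathcal Y}^{-2}$, and Lemma 1 of that paper gives $\rho_{\mathcal X}(\mathcal Y)\le d/\gamma_{\mathcal Y}^2$. With $j=2$ and $q=\lceil\sqrt d\rceil$, our Lemma 2 gives
$$\rho_{\mathcal K}(\mathcal Y)\le C\sqrt{\rho_{\mathcal X}(\mathcal Y)\cdot d/\gamma_{\mathcal Y}^2}.$$
The library thus attains the geometric mean of the true complexity and its gauge bound. It loses only a constant whenever the gauge bound is tight. Since this holds for every set of scaled differences, it also applies to each round of RAGE separately.

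## 4 Related Work

Best-arm identification in linear bandits goes back to Soare et al. [7]. Work after [1] has tightened the union bound [8], reached asymptotic optimality [9], and compared adaptive with static sampling [10]. These papers take the probe set as given. To our knowledge, the loss in Definition 1 has not been studied. The closest results are the following.

- **Indyk et al. [11]** introduced spectral spanners: subsets whose designs dominate every $xx^\top$ at bounded cost. They obtain size and distortion $\tilde O(d)$, and show that distortion $d^{1-\epsilon}$ requires size exponential in a power of $d$. Volumetric spanners [12] similarly give loss $O(d)$. Both notions ignore $\mathcal Z$, and Theorem 2 improves on them quadratically by using it.

- **Barvinok [13]** approximates symmetric convex bodies by polytopes with few vertices. By (1), this gives loss $d/\log k$ up to a factor $O(\log d)$, for $\log k\le d$ and again without using $\mathcal Z$. When $m\ge d^2$, $k\ge m^2$ and $\log m\cdot\log k>d$, Theorem 1(b) matches that rate up to the same factor. Corollary 4(iii) covers the complementary range, where knowing the items helps.

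- **Jia et al. [14]** found a square-root threshold for universal set cover, where each element is assigned a covering set before the demand is known. Our term $\sqrt r$ is a semidefinite relative of theirs, and our first example is similar in spirit to their lower bound. Here the root is of the dimension, even if there are far more directions to cover. The term $dm/k$ arises because one direction may need many probes.

We also borrow several techniques. Step 3 of Algorithm 1 is Maurey's sampling argument [15]. Log-determinant potentials are standard in linear bandits [16]. Theorem 3(a) uses the localization of electrical flows [17], which Goranci et al. [18] earlier combined with reweighting for oblivious routing. The lower bounds use the polynomial set systems of Nisan and Wigderson [19] and the classical neighborliness of the moment curve.

## 5 Examples

The two examples below are analytic and form part of the proof of Theorem 1. They share a convention.

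Call $\mathcal Y_0$ *exposed* if there are parameters $\theta_M$ such that $\mathcal Y_0\subset\mathcal Y_{\theta_M}$ and all other elements of $\mathcal Y_{\theta_M}$ tend to zero as $M\to\infty$. Since $\mathcal X$ spans, those other elements can be covered at vanishing cost. Therefore
$$\alpha(\mathcal K)\ge\rho_{\mathcal K}(\mathcal Y_0)/\rho_{\mathcal X}(\mathcal Y_0). \tag{3}$$
In each construction we pad vectors with zeros to dimension $d$. We also add to $\mathcal X$ multiples of the standard basis vectors, small enough to satisfy every upper bound on inner products that we use.

**Pooled measurements.** Let $p$ be prime and $1\le\ell<p$. The graphs of the polynomials of degree at most $\ell$ over $\mathbb F_p$ are $p^{\ell+1}$ subsets of $\mathbb F_p^2$. Each has size $p$, and any two share at most $\ell$ points.

Index coordinates by $\mathbb F_p^2$ and take $\mathcal Z=\{0\}\cup\{-e_i\}_i$. The probes are the vectors equal to $\pm1$ on one graph and zero elsewhere. For a graph $S$, setting $\theta_i=1$ on $S$ and $\theta_i=M$ elsewhere exposes $\mathcal Y_0=\{e_i:i\in S\}$. The uniform distribution over sign patterns on $S$ covers $\mathcal Y_0$ at cost 1.

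A library of fewer than $p^{\ell+1}$ probes misses all probes of some graph $S$. A design $w$ on that library which covers $\mathcal Y_0$ has
$$p\le\sum_{i\in S}A(w)_{ii}\le\ell\|w\|_1.$$
Hence the loss is at least $p/\ell$.

**Averaged measurements.** Let $h_1,\dots,h_n\in\mathbb R^D$ be unit vectors whose pairwise inner products are at most $\mu\in(0,1)$ in absolute value. In $\mathbb R^Q\otimes\mathbb R^D$ define
$$x_{il}=e_l\otimes h_i,\qquad y_i=\frac1Q\sum_{l=1}^Qx_{il}.$$
Append two coordinates, in which these vectors are zero. The probes are the $x_{il}$. The $2n$ items are $z_i=(0,i,i^2)$ and $z_i-y_i$. The parameters $(y_i/\|y_i\|_2^2,\,2Mi,\,-M)$ expose $\{y_i\}$, and $\rho_{\mathcal X}(\{y_i\})\le1$ by (1).

If $|\mathcal K|\le nQ/2$, then for some $i$ at least half of the $x_{il}$ are missing from $\mathcal K$. Let $v$ be the sum of these missing probes. Then $v^\top y_i\ge1/2$, while $|v^\top x|\le\mu$ for all $x\in\mathcal K$. A design $w$ on $\mathcal K$ that covers $y_i$ therefore has
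$$1/4\le v^\top A(w)v\le\mu^2\|w\|_1.$$
Hence the loss is at least $1/(4\mu^2)$.

## 6 Conclusion

We have characterized the price of choosing probes before the parameter is known. Logarithmic gaps remain near the two corners of the tradeoff, including the exponent $b=a+\frac12$ excluded from Corollary 4(ii). We do not know whether a logarithm is necessary there. It would also be interesting to find natural probe sets on which small libraries beat $\sqrt d$, and to determine the value of restocking a library a few times during the experiment.

## Appendix A. Proof of Theorem 2

We first prove Lemma 2 and then check that Algorithm 1 meets its hypothesis.

**Proof of Lemma 2.** By homogeneity, the hypothesis extends to scaled differences. Write $g=g(\mathcal Y)$ and $\rho=\rho_{\mathcal X}(\mathcal Y)$, and take $B$ from Lemma 1(ii). Set
$$W=\eta g+\sigma\sqrt{rg\rho},\qquad A_0=WH.$$
Then $\|y-\tilde y\|_{A_0^{-1}}\le1$ for every $y\in\mathcal Y$.

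As long as some $y\in\mathcal Y$ has $\|y\|_{A_i^{-1}}>4$, put $A_{i+1}=A_i+\tilde y\tilde y^\top$. To count the steps, consider
$$\Phi_i=\log\det(A_i+B)-\log\det A_i\ \ge0.$$
Initially $\Phi_0\le\operatorname{tr}(A_0^{-1}B)\le r\rho/W$.

At each step the triangle inequality gives $\|\tilde y\|_{A_i^{-1}}>3$. It also gives $\|\tilde y\|_{(A_i+B)^{-1}}\le2$, because $B$ covers $y$. By the matrix determinant lemma,
$$\Phi_i-\Phi_{i+1}=\log\frac{1+\|\tilde y\|^2_{A_i^{-1}}}{1+\|\tilde y\|^2_{(A_i+B)^{-1}}}\ge\log2.$$
The process therefore stops after $n\le r\rho/(W\log2)$ steps, and $16A_n$ covers $\mathcal Y$.

By (1), each $\tilde y\tilde y^\top$ is dominated by a design on $\mathcal K$ of cost at most $\sigma^2g$. Since $W^2\ge\sigma^2rg\rho$,
$$\rho_{\mathcal K}(\mathcal Y)\le16\,(8W+n\sigma^2g)\le16\,(8W+1.5W)=152W.\qquad\square$$

**Proof of Theorem 2.** In Step 3, the vector $y/\|y\|_{\mathcal X}$ is the mean of a distribution on $\mathcal X\cup-\mathcal X$. By Lemma 1(i), the average of $q$ independent draws has mean squared $H^{-1}$-error at most $d/q$. Suitable $\xi_i$ therefore exist, and the method of conditional expectations finds them. The bound on $|\mathcal K|$ follows from the number of edges.

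For an edge, put $\tilde y=\|y\|_{\mathcal X}\,q^{-1}\sum_i\xi_i$. For any other pair of items, add these vectors, with signs, along a shortest path in the spanner. By the triangle inequality, the hypothesis of Lemma 2 holds with $\eta=\sigma^2d/q$. Apply the lemma to $\mathcal Y_\theta$ and use $g\le\rho$. $\square$

## Appendix B. Proof of Theorem 3

### Part (a)

The proof has two steps. We first write every difference as a short, well-spread combination of the others. We then sample probes from these combinations.

Orient each pair $e=\{z,z'\}$ of items and put
$$y_e=\frac{z-z'}{\|z-z'\|_{\mathcal X}},\qquad b_e=\frac{\mathbf 1_z-\mathbf 1_{z'}}{\|z-z'\|_{\mathcal X}}\in\mathbb R^{\mathcal Z}.$$
The linear map $\mathbf 1_z\mapsto z$ sends $b_e$ to $y_e$.

*Claim 1.* There are a distribution $\nu$ on pairs, numbers $\kappa_{ef}$, and $\sigma\le C\log^2m$ such that, for every $e$,
$$\sum_f\nu_f\kappa_{ef}\,y_f=y_e,\qquad\max_f|\kappa_{ef}|\le2m,\qquad\sum_f\nu_f\kappa_{ef}^2\le2m,\qquad\sum_f\nu_f|\kappa_{ef}|\le\sigma.$$

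**Proof.** The $b_e$ span a space of dimension $m-1$. Let $\pi_0$ be their G-optimal design. For any distribution $\pi$ on pairs, define
$$\nu=\tfrac12(\pi_0+\pi),\qquad L=\sum_f\nu_fb_fb_f^\top,\qquad\kappa_{ef}=b_e^\top L^{+}b_f.$$
Then $\sum_f\nu_f\kappa_{ef}b_f=b_e$ and $\sum_f\nu_f\kappa_{ef}^2=\kappa_{ee}\le2m$. Together with Cauchy–Schwarz, this gives the first three properties for every $\pi$.

For the fourth, note that $L$ is the Laplacian of a connected weighted graph on $m$ vertices. Its transfer impedance matrix has entries $\sqrt{\nu_e\nu_f}\,\kappa_{ef}$. Schild, Rao and Srivastava [17] prove that, for every weighted graph on $m$ vertices, the entrywise absolute value of this matrix has spectral norm $O(\log^2m)$. Put $u_e(\pi)=\sum_f\nu_f|\kappa_{ef}|$. Testing their bound on the unit vector $(\sqrt{\nu_e})_e$ gives
$$\sum_e\pi_eu_e(\pi)\le2\sum_e\nu_eu_e(\pi)\le C\log^2m.$$

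The map $u$ is continuous. By Brouwer's theorem, some $\pi$ equals the Euclidean projection of $\pi+u(\pi)$ onto the simplex. This $\pi$ satisfies $\max_eu_e(\pi)=\sum_e\pi_eu_e(\pi)$, which proves the claim. $\square$

Let $G=\lceil200\log m\rceil$. By hypothesis we may assume $k\ge mG^2$. Put $n=\lfloor k/(2G)\rfloor\ge k/(4G)$. Draw $G$ batches, each of $n$ independent samples $(f,\xi)$, where $f\sim\nu$ and $\xi\in\mathcal X\cup-\mathcal X$ has conditional mean $y_f$. Let $\mathcal K$ consist of $\mathcal K_0$ and the probes drawn. Then $|\mathcal K|\le4d+k/2\le k$.

Write $|v|=\|v\|_{H^{-1}}/\sqrt d$, and let $\langle\cdot,\cdot\rangle$ be the corresponding inner product. By Lemma 1(i), $|\xi|\le1$ and $|y_e|\le1$.

*Claim 2.* For each $e$, with probability at least $1-m^{-4}$ there is $\tilde y_e$ with $\|\tilde y_e\|_{\mathcal K}\le10\sigma$ and $|y_e-\tilde y_e|\le510\sqrt{m/k}$.

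**Proof.** Each batch gives the unbiased estimate $n^{-1}\sum\kappa_{ef}\xi$ of $y_e$. Its error $\zeta$ is a sum of $n$ i.i.d. centered terms of norm at most $\beta=3m/n$, and $\mathbb E|\zeta|^2\le2m/n$.

Go through the batches in order, and let $S$ be the sum of the errors of those accepted so far. Accept the next batch if
$$\frac1n\sum|\kappa_{ef}|\le10\sigma,\qquad|\zeta|^2\le\frac{20m}n,\qquad\langle S,\zeta\rangle\le20\beta|S|.$$
Condition on the earlier batches. By Markov's inequality, each of the first two conditions fails with probability at most $0.1$.

The third condition is automatic if $S=0$. Otherwise let $v$ be the standard deviation of $\langle S/|S|,\zeta\rangle$. If $v\le10\beta$, the condition holds with probability at least $3/4$ by Chebyshev's inequality. If $v>10\beta$, the Berry–Esseen theorem gives
$$\mathbb P(\langle S,\zeta\rangle\le0)\ge\tfrac12-\beta/v\ge0.4.$$

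So each batch is accepted with conditional probability at least $0.2$. By Hoeffding's inequality, the number $N$ of accepted batches is at least $G/10$, except with probability $e^{-G/50}\le m^{-4}$.

Each acceptance increases $|S|^2$ by at most $40\beta|S|+20m/n$. The largest value $S^*$ of $|S|$ therefore satisfies $(S^*)^2\le40N\beta S^*+20Nm/n$, so that
$$S^*\le40N\beta+\sqrt{20Nm/n}.$$
Let $\tilde y_e$ be the average of the accepted estimates. The first condition gives $\|\tilde y_e\|_{\mathcal K}\le10\sigma$, and
$$|y_e-\tilde y_e|\le\frac{S^*}N\le\frac{480\,Gm}k+\sqrt{\frac{800\,m}k}\le510\sqrt{\frac mk}.\qquad\square$$

By a union bound, some draw works for all pairs. Lemma 2 then applies with $\eta=510^2dm/k$ and with $10\sigma$ in place of $\sigma$. This proves (a).

### Part (b)

Let $\mathcal D$ consist of the vectors $2^{-l}y_e$, over all pairs $e$ and integers $0\le l\le\frac12\log_2r$. Then $|\mathcal D|\le m^3$.

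Start from $\mathcal K_0$. For each nonempty $T\subset\mathcal D$ with $|T|\le4t$, use (R) to add at most $4d$ probes so that $\rho_{\mathcal K}(T)\le4\rho_{\mathcal X}(T)$. The resulting library has at most $8dm^{12t}$ probes.

Let $\mathcal Y$ be a set of scaled differences, normalized so that $\rho_{\mathcal X}(\mathcal Y)=1$. By (1), its elements have $\|y\|_{\mathcal X}\le1$. By (2), those with $\|y\|^2_{\mathcal X}\le1/r$ are covered by $H$, at cost 8. Each of the others can be lengthened by a factor at most 2 so that it lies in $\pm\mathcal D$. It therefore suffices to show
$$\rho_{\mathcal K}(\mathcal Y)\le C\big(\sqrt{r/t}+\log m\big)\quad\text{whenever }\mathcal Y\subset\mathcal D\text{ and }\rho_{\mathcal X}(\mathcal Y)\le4.$$

Take $B$ from Lemma 1(ii), and write each $y\in\mathcal Y$ as $B^{1/2}u_y$ with $\|u_y\|_2\le1$. We maintain a design on $\mathcal K$ with matrix $A$. Initially $A=WH$, where $W=\sqrt{r/t}$. Put
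$$M=I+B^{1/2}A^{-1}B^{1/2},\qquad\text{so that}\qquad\|u_y\|_M^2=\|u_y\|_2^2+\|y\|^2_{A^{-1}}.$$
Initially $\log\det M\le4r/W$, and always $\log\det M\ge0$.

To *buy* a set $T\subset\mathcal Y$ with $|T|\le4t$ means to add a design on $\mathcal K$, of cost at most 16, that covers $T$. A purchase replaces $M$ by some $M'\preceq M$ with $\|u_y\|^2_{M'}\le2$ for all $y\in T$.

*Claim 3.* After at most $6r/(Wt)$ purchases, there is a subspace $E$ of dimension less than $t$ such that every $u_y$ is within $M$-distance 2 of some $p_y\in E$.

**Proof.** Choose vectors $u_y$ greedily, each at $M$-distance more than 2 from the span of the earlier ones. If this stops before $t$ vectors are chosen, take $E$ to be their span.

Otherwise let $U$ have the first $t$ chosen vectors as columns, buy the corresponding set, and start again. Gram–Schmidt gives $\det(U^\top MU)\ge4^t$. Hadamard's inequality gives $\det(U^\top M'U)\le2^t$. Extend the columns of $U$ to a basis. Since Schur complements are monotone in the semidefinite order,
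$$\frac{\det M}{\det M'}\ge\frac{\det(U^\top MU)}{\det(U^\top M'U)}\ge2^t.$$
This can happen at most $4r/(Wt\log2)\le6r/(Wt)$ times. $\square$

Fix these vectors $p_y$. Later purchases only decrease $M$, so $\|u_y-p_y\|_M\le2$ remains true.

*Claim 4.* After at most $1+3\log_2m$ further purchases, $\|p_y\|_M\le10$ for all $y\in\mathcal Y$.

**Proof.** Suppose that $R=\{y:\|p_y\|_M>10\}$ is nonempty. Apply (R) to the uniform distribution on $(p_y)_{y\in R}$. We obtain a distribution $\lambda$ on at most $4t$ elements of $R$ with
$$\frac1{|R|}\sum_{y\in R}p_yp_y^\top\preceq4\sum_y\lambda_yp_yp_y^\top.$$
Buy its support. Every element bought now has $\|p_y\|^2_{M'}\le(\sqrt2+2)^2<12$. Taking the trace against $M'$ shows that the mean of $\|p_y\|^2_{M'}$ over $R$ is below 48. So fewer than half of the elements of $R$ remain in it, and no new element enters. The claim follows because $|\mathcal Y|\le m^3$. $\square$

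At the end, $\|y\|_{A^{-1}}\le\|u_y\|_M\le12$ for all $y\in\mathcal Y$. Hence
$$\rho_{\mathcal K}(\mathcal Y)\le144\Big(8W+16\Big(\frac{6r}{Wt}+1+3\log_2m\Big)\Big)\le C\big(\sqrt{r/t}+\log m\big).\qquad\square$$

## Appendix C. Proof of Theorem 1

We prove (b) first, by a Gaussian version of the pooled example.

### Part (b)

Put $n=m-1$ and $L=\log k$. Since $\alpha^*\ge1$, we may assume $L\le c_0r$ for a small absolute constant $c_0$. Set
$$s=\big\lfloor\min\{\sqrt{rt},\,rt/L\}\big\rfloor\ge1,\qquad D=\lceil r/2\rceil,\qquad\varepsilon=\frac{\sqrt{2s}+4\sqrt L}{\sqrt D}.$$
Since $t\le2L$, we have $s\le\sqrt{2c_0}\,r$. For small $c_0$ this gives $D+2s+1\le r$ and $\varepsilon\le1/6$. Moreover,
$$\varepsilon^2s\le(4s^2+32Ls)/D\le72t.$$

Draw $k+1$ independent uniform $s$-subsets of $\{1,\dots,n\}$. For any two of them, $S$ and $S'$,
$$\mathbb P(|S\cap S'|\ge8t)\le\Big(\frac{es^2}{8tn}\Big)^{8t}\le\Big(\frac r{en}\Big)^{8t}\le k^{-8}.$$

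Draw also independent vectors $g_1,\dots,g_n\sim\mathcal N(0,I_D/D)$. For a matrix with $N\le D$ such columns, all singular values lie within $(\sqrt N+u)/\sqrt D$ of 1, except with probability $2e^{-u^2/2}$ [20]. Hence the Gram matrix $\Gamma$ of $(g_i)_{i\in S\cup S'}$ satisfies $\|\Gamma-I\|\le3\varepsilon$, except with probability $2k^{-8}$. By a union bound, we can fix an outcome in which every pair of sets satisfies
$$|S\cap S'|<8t,\qquad\|\Gamma-I\|\le3\varepsilon.$$

Define
$$y_i=(g_i,1,i,i^2,\dots,i^{2s}),\qquad\mathcal Z=\{0\}\cup\{-y_1,\dots,-y_n\}.$$
For each of the $k+1$ sets $S$, include all signed sums $\sum_{i\in S}\omega_iy_i$ as probes.

Using the last $2s+1$ coordinates, choose $\theta_M$ with
$$y_i^\top\theta_M=1+M\prod_{l\in S}(i-l)^2\quad\text{for all }i.$$
These parameters expose $\mathcal Y_S=\{y_i:i\in S\}$. The uniform distribution on signs has matrix $\sum_{i\in S}y_iy_i^\top$, so $\rho_{\mathcal X}(\mathcal Y_S)\le1$.

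Now let $|\mathcal K|\le k$, and assign each signed sum in $\mathcal K$ to a set that generates it. Some set $S$ receives no probe. Pad the $g_i$ with zeros. If $x=\sum_{i\in S'}\omega_iy_i$ comes from another set $S'$, then $(g_i^\top x)_{i\in S}$ is the restriction of $\Gamma\omega$ to $S$, where $\omega$ is extended by zero. Therefore
$$\sum_{i\in S}(g_i^\top x)^2\le\big(\sqrt{8t}+3\varepsilon\sqrt s\big)^2\le800t.$$
Also $g_i^\top y_i=\|g_i\|_2^2\ge1/2$ for $i\in S$. So any design $w$ on $\mathcal K$ that covers $\mathcal Y_S$ satisfies
$$\frac s4\le\sum_{i\in S}g_i^\top A(w)g_i\le800t\,\|w\|_1.$$
By (3), $\alpha(\mathcal K)\ge s/(3200t)\ge c\min\{\sqrt{r/t},\,r/L\}$.

### Part (a)

We may assume $r\ge16$. Put $P=\min\{d,dm/k\}$, so that $F\le\sqrt r+P$.

*Case $P\le400\sqrt r$.* Here $F\le401\sqrt r$. Part (b) gives $\alpha^*\ge c\sqrt r/\log k$, because $t\le\lceil\log k\rceil$.

If $k\le r^a$, then $a>1$. Choose a prime $p\in(\sqrt r/2,\sqrt r]$ and let $\ell=\lceil4a\rceil$. Then $p^4\ge r$, so $p^{\ell+1}>k$. The pooled example gives $\alpha^*\ge p/\ell\ge c\sqrt r/a$. If $\ell\ge p$, this inequality is trivial.

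*Case $P>400\sqrt r$.* Use the averaged example with
$$n=\min\{\lfloor m/2\rfloor,k\},\qquad Q=2\lceil k/n\rceil,\qquad D=\lfloor(d-2)/Q\rfloor.$$
It fits in dimension $d$, has at most $m$ items, and satisfies $k\le nQ/2$. Since $d/Q\ge dn/(4k)\ge P/12$, we have $D\ge P/24\ge16\sqrt r$. In particular $F\le48D$.

By Hoeffding's inequality and a union bound, normalized random sign vectors achieve $\mu=2\sqrt{\log(2n)/D}$. This gives $\alpha^*\ge cD/\log k$.

If $k\le r^a$, choose instead a prime $p\in(\sqrt D/2,\sqrt D]$ and let $\ell=\lceil8a\rceil$. Then $p^8\ge D^2\ge r$, so $p^\ell\ge k\ge n$. Normalized indicator vectors of polynomial graphs achieve $\mu=\ell/p$. This gives $\alpha^*\ge cD/a^2$.

In both instances the bound $\alpha^*\ge1/(4\mu^2)$ is trivial if $\mu\ge1$. $\square$

## Appendix D. Proof of Corollary 4

Our size and loss bounds are monotone in the number of items, so they also apply to instances with fewer than $m$ items.

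(i) The lower bound is Theorem 1(a). By (2), $\alpha^*\le8r$. This suffices if $k<8m$, since then $F\ge r/8$. Otherwise apply Theorem 2 with $j=\lceil\log_2m\rceil$ and $q=\lfloor k/(8m)\rfloor$. The library has at most $4d+4qm\le k$ probes and loss at most $C(dm/k+\sqrt r)\log^2m$. Take the better of the two bounds.

(ii) For large $d$ we have $r\ge d-1$ and $8d\le k\le r^{b+1}$. Theorem 1(a) then gives all three lower bounds. The first upper bound is (2), and the second is Theorem 3(a). For the third, apply Theorem 2 with $q=\lceil\sqrt d\rceil$ and a fixed $j$ such that $a(1+1/j)+\frac12<b$.

(iii) Here $r=d$. Put $\tau=\log k/\log m\ge2$. The hypothesis $\log m\cdot\log k\le d$ says that
$$\log m\le\sqrt{d/\tau}\le d/\log k.$$
Since $\log(e(m-1)/d)\ge\frac12\log m$, Theorem 1(b) holds with $t\le3\tau$. This gives the lower bound.

If $\tau\ge26$, apply Theorem 3(b) with $t=\lfloor(\tau-2)/12\rfloor\ge\tau/26$. The library fits the budget because $8d\le m^2$.

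If $\tau<26$, apply Theorem 2 with $j=2$ and $q=\lceil\sqrt d\rceil$. The hypotheses give $8\log^2d\le d$, which forces $d\ge64$. The library therefore has at most $4d+4\sqrt d\,m^{3/2}\le m^2\le k$ probes, and its loss is $O(\sqrt d)$. $\square$

## Appendix E. Proof of Lemma 1

We combine a G-optimal design with a design that is D-optimal for the span $V$ of the item differences.

Let the columns of $U$ be a basis of $V$, and note that $\dim V\le r$. For $A\succ0$, the information matrix $J(A)=(U^\top A^{-1}U)^{-1}$ (see [21, Chapter 3]) satisfies
$$v^\top J(A)v=\min\{u^\top Au:\ U^\top u=v\}.$$
This formula shows that $J$ is concave in the semidefinite order. It also shows that $UB'U^\top\preceq A$ implies $B'\preceq J(A)$.

Let $\pi$ be G-optimal for $\mathcal X$, and write $J_\lambda=J(A(\pi+\lambda))$ for a distribution $\lambda$ on $\mathcal X$. Let $\nu$ maximize $\log\det J_\nu$. By concavity, for every distribution $\lambda$ and every $\epsilon\in[0,1]$,
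$$\log\det\big((1-\epsilon)J_\nu+\epsilon J_\lambda\big)\le\log\det J_\nu.$$
Differentiating at $\epsilon=0$ gives $\operatorname{tr}(J_\nu^{-1}J_\lambda)\le r$.

Apply (R) to $(\pi+\nu)/2$ and multiply the result by 8. We obtain a design of cost 8 on at most $4d$ probes, with matrix $H\succeq A(\pi+\nu)$. Property (i) follows from $H\succeq A(\pi)$.

For (ii), write $\rho=\rho_{\mathcal X}(\mathcal Y)$, and choose a distribution $\lambda$ such that $A_*=\rho A(\lambda)$ covers $\mathcal Y$. Let $\Pi$ be the orthogonal projection onto $\{u:A_*^{1/2}u\in V\}$, and put
$$B=A_*^{1/2}\,\Pi\,A_*^{1/2}.$$
Each $y\in\mathcal Y$ equals $A_*^{1/2}u$ for some $u$ with $\|u\|_2\le1$. Since $y\in V$, we have $\Pi u=u$, and so $B$ covers $\mathcal Y$.

Finally, $B$ has range in $V$ and $B\preceq\rho A(\pi+\lambda)$. Thus $B=UB'U^\top$ with $0\preceq B'\preceq\rho J_\lambda$, and
$$\operatorname{tr}(H^{-1}B)\le\operatorname{tr}(J_\nu^{-1}B')\le\rho\operatorname{tr}(J_\nu^{-1}J_\lambda)\le r\rho.\qquad\square$$
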